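# On the oracle properties of the spatial adaptive lasso: a short proof

Claude

*Autonomous unpublished manuscript*

**Summary.** The spatial adaptive lasso of Zhu, Huang and Reyes selects covariates and neighbourhood orders in a Gaussian linear model on a lattice. For a fixed number of parameters and their rates of regularization, we give a short, self-contained proof that the penalized likelihood has a local maximizer that is root-$n$ consistent, sparse and asymptotically normal. All three properties come from one deterministic inequality, and the probabilistic input comes from one Gaussian integral. We assume a twice continuously differentiable covariance matrix, a positive definite limit for the average information and a weak bound on second derivatives of the precision matrix. The bound is automatic for conditional auto-regressive models and, in general, follows from the usual regularity conditions in locally uniform form. The same inequality covers all iterates of their algorithm from any root-$n$ consistent start.

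*Keywords*: Adaptive lasso; Conditional auto-regressive model; Oracle property; Penalized likelihood; Simultaneous auto-regressive model

## 1. Introduction

A regression analysis of data on a spatial lattice involves two choices: which covariates enter the mean, and which neighbours enter the dependence structure. Zhu *et al.* (2010) made both at once by adding the adaptive lasso penalty of Zou (2006) to a Gaussian likelihood. Their main result, theorem 1, gives consistency, sparsity and asymptotic normality of a local maximizer. Their theorem 2 carries these oracle properties over to an iterative approximation. See Otto *et al.* (2024) for a review of later developments.

Such results are usually proved in one of two ways. Fan and Li (2001) used three separate arguments: an expansion on a sphere for consistency, a sign analysis of partial derivatives for sparsity and an expansion of the estimating equations for normality. Chu *et al.* (2011) developed the corresponding theory for geostatistical data. Alternatively, Knight and Fu (2000), Zou (2006) and Zou and Li (2008) took a weak limit of a convex criterion and applied a theorem on convergence of minimizers, after which exact sparsity needs a further argument. For iterative approximations, Bassett and Deride (2020) analysed one proximal step, assuming a uniform linear expansion of the score.

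With spatial data, either route also needs limit theorems for the score and the observed information. These are commonly taken from Mardia and Marshall (1984), who relied on Sweeting (1980). Bachoc (2020) gave an account based on eigenvalue bounds, three derivatives and the Lindeberg–Feller theorem.

Here we simplify both halves of the argument. For the penalty, we compare the estimate with an arbitrary point whose inactive co-ordinates vanish. Three choices of that point give the three oracle properties, for the estimate and for every iterate alike. No sign analysis, estimating equation or limiting criterion is needed. For the likelihood, positive definiteness of the covariance matrix itself makes the relevant eigenvalues negligible, and one Gaussian integral then yields both limit theorems. No theorem on likelihood asymptotics or on the lasso is quoted.

Several ingredients have precedents. Our inequality is a version of the basic inequality for the lasso (Bühlmann and van de Geer, 2011). Obtaining consistency and normality from one comparison is the theme of Hjort and Pollard (1993). The positivity argument is a matrix form of the classical bound on the derivative of a non-negative function (Glaeser, 1963). Passing from moments to uniform bounds by a Sobolev-type inequality is also familiar (see, for example, Yoshida (2011)).

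One qualification is needed. Zhu *et al.* (2010) placed their conditions (A.1)–(A.4) and their proofs in a supplement that was not available to us, so we cannot make a verbatim comparison with either. We prove every conclusion of their theorem 1 under three explicit conditions. We then show that these follow from each of the two standard types of regularity condition for this model, taken locally uniformly. For their two auto-regressive models no uniformity is needed.

Sections 2 and 3 recall the model and the estimates. The theorems are stated in Section 4, the conditions are examined in Section 5 and Section 6 concludes. Appendix A contains the whole proof of theorem 1. The remaining proofs are in Appendices B and C.

## 2. Spatial linear model

### 2.1. Model specification

The responses at $n$ sites satisfy

$$y\sim N(X\beta,\Gamma_\gamma),\tag{1}$$

where $X$ is a non-random $n\times p$ matrix, $\gamma=(\theta',\sigma^2)'$ and $\theta\in\mathbb R^q$. The parameter $\eta=(\beta',\gamma')'$ has fixed dimension $r=p+q+1$.

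The form of $\Gamma=\Gamma_\gamma$ is left general. The leading examples use symmetric weight matrices $W_k$ and $C_\theta=\sum_{k=1}^q\theta_kW_k$. They are the conditional auto-regressive (CAR) and simultaneous auto-regressive (SAR) models, given respectively by

$$\Gamma_\gamma^{-1}=\sigma^{-2}(I_n-C_\theta),\qquad \Gamma_\gamma^{-1}=\sigma^{-2}(I_n-C_\theta)'(I_n-C_\theta).\tag{2}$$

### 2.2. Likelihood and information

Up to a constant, the log-likelihood is

$$l(\eta)=-\tfrac12\log|\Gamma|-\tfrac12(y-X\beta)'\Gamma^{-1}(y-X\beta).$$

Write $\Gamma^k=\partial\Gamma^{-1}/\partial\gamma_k$ and $\Gamma^{kk'}=\partial^2\Gamma^{-1}/\partial\gamma_k\partial\gamma_{k'}$. The information matrix is

$$\mathcal I(\eta)=\operatorname{diag}\Big\{X'\Gamma^{-1}X,\ \big[\tfrac12\operatorname{tr}(\Gamma^k\Gamma\Gamma^{k'}\Gamma)\big]_{k,k'=1}^{q+1}\Big\}.\tag{3}$$

## 3. Model selection

### 3.1. Spatial adaptive lasso

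For regularization parameters $\lambda_j\ge0$ and $\tau_k\ge0$, the penalized log-likelihood is

$$Q(\eta)=l(\eta)-\operatorname{pen}(\eta),\qquad \operatorname{pen}(\eta)=n\sum_{j=1}^p\lambda_j|\beta_j|+n\sum_{k=1}^q\tau_k|\theta_k|.\tag{4}$$

### 3.2. Iterative approximation

Given $\tilde\eta=\hat\eta^{(m-1)}$, the $\mathrm{LARS_m}$ algorithm of Zhu *et al.* (2010) takes $\hat\eta^{(m)}$ to maximize

$$Q^*(\eta)=(\eta-\tilde\eta)'\nabla l(\tilde\eta)-\tfrac12(\eta-\tilde\eta)'\mathcal I(\tilde\eta)(\eta-\tilde\eta)-\operatorname{pen}(\eta).\tag{5}$$

Its output is the approximate penalized maximum likelihood estimate $\hat\eta_{\rm APMLE}$. We allow this to be any limit point of the iterates, or the iterate at any data-dependent step $m\ge1$.

## 4. Asymptotic properties

### 4.1. Notation and conditions

Let $\eta^0$ be the true parameter and put $\Gamma_0=\Gamma_{\gamma^0}$. For a vector in $\mathbb R^r$, subscript 2 selects the co-ordinates at which $\eta^0$ is zero. Subscript 1 selects the others, including that of $\sigma^2$.

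Let $a_n$ be the largest regularization parameter of a non-zero coefficient, or 0 if there is none. Let $b_n$ be the smallest regularization parameter of a zero coefficient. If no coefficient is zero, statements about $b_n$ and subscript 2 are void.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. With $G_n(R)=\{\gamma:\|\gamma-\gamma^0\|\le Rn^{-1/2}\}$, our conditions are as follows.

* **(C.1)** For each $R$ and all large $n$, $\Gamma_\gamma$ is positive definite and twice continuously differentiable on a neighbourhood of $G_n(R)$.
* **(C.2)** $n^{-1}\mathcal I(\eta^0)\to J$, where $J$ is positive definite.
* **(C.3)** For each $R$, $k$ and $k'$, $\ \sup_{\gamma\in G_n(R)}\|\Gamma_0^{1/2}\Gamma_\gamma^{kk'}\Gamma_0^{1/2}\|_F=o(n)$.

The submatrix $J_{11}$ of $J$ is the block diagonal matrix that Zhu *et al.* (2010) denoted by $\mathbf J(\eta_1^0)$.

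### 4.2. Oracle properties

**Theorem 1.** Assume conditions (C.1)–(C.3) and $a_n=O(n^{-1/2})$.

(a) With probability tending to 1, $Q$ has a local maximizer $\hat\eta$ satisfying $\|\hat\eta-\eta^0\|=O_p(n^{-1/2}+a_n)$.

(b) If also $n^{1/2}b_n\to\infty$, every such $\hat\eta$ satisfies $\Pr(\hat\eta_2=0)\to1$.

(c) If moreover $a_n=o(n^{-1/2})$, every such $\hat\eta$ satisfies

$$n^{1/2}(\hat\eta_1-\eta_1^0)\xrightarrow{D}N(0,J_{11}^{-1}).$$

For the algorithm, the regularization parameters may change from step to step. In that case $a_n$ and $b_n$ denote the supremum and the infimum over the steps performed. Put $Z=n^{-1/2}\nabla l(\eta^0)$.

**Theorem 2.** Assume conditions (C.1)–(C.3), $a_n=o(n^{-1/2})$, $n^{1/2}b_n\to\infty$ and $\hat\eta^{(0)}-\eta^0=O_p(n^{-1/2})$. With probability tending to 1, all the iterates are well defined and $\hat\eta_2^{(m)}=0$ for all $m\ge1$. Moreover,

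$$\sup_{m\ge1}\big\|n^{1/2}(\hat\eta_1^{(m)}-\eta_1^0)-J_{11}^{-1}Z_1\big\|=o_p(1).$$

The conclusions of theorem 1, parts (b) and (c), hold for each $\hat\eta^{(m)}$ with $m\ge1$, and for $\hat\eta_{\rm APMLE}$.

Zhu *et al.* (2010) started the algorithm at the maximum likelihood estimate. We read this as a root-$n$ consistent local maximizer of $l$, which exists by theorem 1, part (a), with no penalty. Uniformity in $m$ is what justifies passing from the iterates to their limit.

## 5. Further aspects of the conditions

Condition (C.1) says that the model is defined and smooth near the true value, and condition (C.2) defines the limiting variance. Only condition (C.3) needs discussion. The next result compares it with familiar assumptions and is not used in proving the theorems.

**Proposition 1.** Under conditions (C.1) and (C.2), each of the following implies condition (C.3).

(a) The spectral norms of $\Gamma$, $\Gamma^{-1}$ and the first and second partial derivatives of $\Gamma$ are bounded, uniformly in $n$ and in $\gamma$ near $\gamma^0$.

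(b) For every non-random sequence $\eta_n=\eta^0+O(n^{-1/2})$, we have $\mathcal I(\eta_n)=O(n)$, and $n^{-1}\{\nabla^2l(\eta_n)+\mathcal I(\eta_n)\}\to0$ in probability under $\eta_n$.

(c) The model is CAR.

(d) The model is SAR, and either (a) holds at $\gamma=\gamma^0$ alone or (b) holds for $\eta_n=\eta^0$ alone.

Case (a) consists of eigenvalue bounds of the type used by Mardia and Marshall (1984) and in conditions (A.2) and (A.6) of Chu *et al.* (2011). Case (b) is convergence of the observed information, the type of condition used by Sweeting (1980).

For a general covariance model, some uniformity near $\gamma^0$ is unavoidable. Take a model and penalty satisfying all the assumptions of theorem 1, with $\theta_1^0\ne0$ and $\tau_1=0$. Let $\psi$ be smooth with positive derivative, and equal to the identity outside $[1,2]$ but not everywhere. In $\Gamma_\gamma$, replace the first auto-regressive coefficient $\theta_1$ by $\theta_1^0+n^{-1/2}\psi\{n^{1/2}(\theta_1-\theta_1^0)\}$.

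At each fixed $\gamma$, this leaves $\Gamma$ and its derivatives unchanged for large $n$. However, by theorem 1 for the original model, it is now $\psi\{n^{1/2}(\hat\theta_1-\theta_1^0)\}$ that has the stated normal limit, so part (c) fails. Thus limiting conditions at fixed parameter values cannot suffice in general.

## 6. Discussion

The penalty enters our proof only through a deterministic lemma. The theorems therefore hold without change for data-dependent regularization parameters, provided that the conditions on $a_n$ and $b_n$ hold in probability. Like the original theorem 1, our result concerns local maximizers and a fixed number of parameters. We have not studied global maximizers of $Q$ or the choice of regularization parameters by an information criterion.

## Appendix A: Proof of theorem 1

We use the local co-ordinate $u=n^{1/2}(\eta-\eta^0)$ and put

$$F(u)=l(\eta),\qquad H(u)=n^{-1}\mathcal I(\eta),\qquad P(u)=\operatorname{pen}(\eta).$$

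Thus $Q=F-P$ and $Z=\nabla F(0)$. Let $\mathcal B_R=\{u:\|u\|\le R\}$, and let $\kappa>0$ be the smallest eigenvalue of $J$.

Set $a=(rn)^{1/2}a_n$ and $b=n^{1/2}b_n$. The function $P$ is convex, and the triangle inequality gives

$$P(u)-P(v)\ge b\|u_2\|-a\|u_1-v_1\|\qquad\text{whenever }v_2=0.\tag{6}$$

### A.1. The penalty

**Lemma 1.** Let $f$ be continuously differentiable with

$$\|\nabla f(u)-Z+Ju\|\le\delta\qquad\text{on }\mathcal B_R,\tag{7}$$

and suppose that $\rho=(\|Z\|+a+\delta)/\kappa<R$. Let $\hat u$ be any local maximizer of the restriction of $f-P$ to $\mathcal B_R$. Then $\|\hat u\|\le\rho$. If also

$$b>\|Z\|+\|J\|\rho+\delta,\tag{8}$$

then $\hat u_2=0$ and $\|\hat u_1-J_{11}^{-1}Z_1\|\le(a+\delta)/\kappa$.

*Proof.* Take $v\in\mathcal B_R$ with $v_2=0$ and put $d=\hat u-v$. For small $t>0$, local maximality and convexity give

$$f(\hat u)-f(\hat u-td)\ge P(\hat u)-P(\hat u-td)\ge t\{P(\hat u)-P(v)\}.$$

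Hence $\nabla f(\hat u)'d\ge P(\hat u)-P(v)$. By inequality (7), $\nabla f(\hat u)$ is within $\delta$ of $Z-Jv-Jd$. Together with inequality (6), this yields

$$\boxed{\ \kappa\|d\|^2+b\|d_2\|\le(Z-Jv)'d+\delta\|d\|+a\|d_1\|.\ }\tag{9}$$

We now make three choices of $v$.

(i) *Consistency.* Take $v=0$. Then $\kappa\|\hat u\|^2\le(\|Z\|+\delta+a)\|\hat u\|$, so $\|\hat u\|\le\rho$.

(ii) *Sparsity.* Take $v_1=\hat u_1$. Then $d_1=0$ and $\|v\|\le\rho$, so $b\|\hat u_2\|\le(\|Z\|+\|J\|\rho+\delta)\|\hat u_2\|$. Under condition (8), this forces $\hat u_2=0$.

(iii) *Normality.* Take $v_1=J_{11}^{-1}Z_1$, which has norm at most $\|Z\|/\kappa<R$. Now $(Z-Jv)_1=0$, and $d_2=0$ by (ii). The inner product in inequality (9) vanishes, leaving $\kappa\|d\|^2\le(\delta+a)\|d\|$. $\square$

### A.2. The likelihood

We use two standard calculations.

*A Gaussian integral.* Let $z\sim N(0,I_n)$ and $h=h_0+c'z+\frac12(z'Az-\operatorname{tr}A)$, with $A$ symmetric. Then $E(h)=h_0$ and $\operatorname{var}(h)=\|c\|^2+\frac12\|A\|_F^2$. Suppose that $\|A\|\le\frac12$. Rotating so that $A=\operatorname{diag}(\nu_i)$ and integrating each co-ordinate gives

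$$\log E(e^h)=h_0+\frac12\sum_i\Big\{\frac{c_i^2}{1-\nu_i}-\log(1-\nu_i)-\nu_i\Big\}=E(h)+\tfrac12\operatorname{var}(h)\{1+O(\|A\|)\},\tag{10}$$

where the implied constant is absolute.

*Morrey's inequality.* Let $g:\mathcal B_R\to\mathbb R^r$ be continuously differentiable. Write $\langle\cdot\rangle$ for the average over $v\in\mathcal B_R$ and put $L=\langle\|\nabla g\|^{2r}\rangle^{1/(2r)}$. For $u\in\mathcal B_R$ and $0<t\le1$, the map $v\mapsto u+t(v-u)$ sends $\mathcal B_R$ into itself with Jacobian $t^r$. By Hölder's inequality,

$$\|g(u)-\langle g\rangle\|\le2R\int_0^1\big\langle\|\nabla g\{u+t(v-u)\}\|\big\rangle\,dt\le2R\int_0^1t^{-1/2}L\,dt=4RL.$$

Therefore

$$\sup_{\mathcal B_R}\|g-g(0)\|^{2r}\le(8R)^{2r}\langle\|\nabla g\|^{2r}\rangle.\tag{11}$$

**Lemma 2.** Under conditions (C.1)–(C.3), for each $R$,

$$\sup_{\mathcal B_R}\|H-J\|\to0,\qquad Z\xrightarrow{D}N(0,J),\qquad \sup_{u\in\mathcal B_R}\|\nabla F(u)-Z+Ju\|=o_p(1).$$

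*Proof.* Split $u$ into $u_\beta$ and $u_\gamma$, and put

$$z=\Gamma_0^{-1/2}(y-X\beta^0),\quad U=n^{-1/2}\Gamma_0^{-1/2}X,\quad \mu=Uu_\beta,\quad M(u_\gamma)=\Gamma_0^{1/2}\Gamma_\gamma^{-1}\Gamma_0^{1/2}.$$

Then $z\sim N(0,I_n)$ and $M(0)=I_n$. With subscripts on $M$ denoting derivatives in $u_\gamma$,

$$\begin{aligned}F(u)&=\text{constant}+\tfrac12\log|M|-\tfrac12(z-\mu)'M(z-\mu),\\ H(u)&=\operatorname{diag}\big\{U'MU,\ [\tfrac12\operatorname{tr}(M^{-1}M_kM^{-1}M_{k'})]\big\}.\end{aligned}\tag{12}$$

Condition (C.2) says that $H(0)\to J$, so $\|U\|_F$ and $\|M_k(0)\|_F$ are bounded. Condition (C.3) says that $\|M_{kk'}\|_F\to0$ uniformly on each ball.

*Step 1: the information.* Let $e_k$ be the $k$th unit vector. By Taylor's theorem,

$$M(\pm Re_k)=I_n\pm RM_k(0)+o(1)$$

in spectral norm. The left-hand side is positive definite for both signs, so $R\|M_k(0)\|\le1+o(1)$. Since $R$ is arbitrary, $\|M_k(0)\|\to0$.

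Integrating along segments from 0 now gives, uniformly on each ball,

$$\|M_k-M_k(0)\|_F\to0,\quad \|M_k\|\to0,\quad \|M-I_n\|\to0,\quad \|M-I_n\|_F=O(1).$$

The last two relations also hold for $M^{-1}$, because $M^{-1}-I_n=M^{-1}(I_n-M)$. Hence $\|M^{-1}M_k-M_k(0)\|_F\to0$, and expression (12) gives $H(u)-H(0)\to0$ uniformly.

*Step 2: the score at the true value.* For fixed $u$,

$$u'Z=\mu'z+\tfrac12(z'Az-\operatorname{tr}A),\qquad A=-\sum_ku_{\gamma,k}M_k(0).$$

This has mean 0 and variance $u'H(0)u$, and $\|A\|\to0$ by step 1. By equation (10), $E\{\exp(u'Z)\}\to\exp(u'Ju/2)$ for every $u$. Convergence of moment-generating functions near the origin to that of a given law implies convergence in distribution to that law (Curtiss (1942), with the Cramér–Wold device). Thus $Z\xrightarrow{D}N(0,J)$.

*Step 3: the score nearby.* We differentiate $F$ twice in expression (12). The $\beta\beta$-block of $\nabla^2F+H$ is zero. Its $(\beta,\gamma_k)$-block is $U'M_k(z-\mu)$, whose entries have mean and standard deviation $O(\|M_k\|)$. Its $(\gamma_k,\gamma_{k'})$-entry is

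$$\tfrac12\operatorname{tr}(M^{-1}M_{kk'})-\tfrac12(z-\mu)'M_{kk'}(z-\mu),$$

with mean and variance

$$\tfrac12\operatorname{tr}\{(M^{-1}-I_n)M_{kk'}\}-\tfrac12\mu'M_{kk'}\mu=O(\|M_{kk'}\|_F),$$

$$\|M_{kk'}\mu\|^2+\tfrac12\|M_{kk'}\|_F^2=O(\|M_{kk'}\|_F^2).$$

By step 1, each entry $h$ of $\nabla^2F+J$ is therefore a polynomial of degree at most 2 in $z$ whose mean and variance tend to 0 uniformly on $\mathcal B_R$. Its matrix $A$ satisfies $\|A\|^2\le2\operatorname{var}(h)$, so equation (10) gives $E(e^{\pm h})\to1$. Hence, uniformly on $\mathcal B_R$,

$$E(h^{2r})\le(2r)!\,\{E(\cosh h)-1\}\to0.$$

Finally take $g(u)=\nabla F(u)-Z+Ju$, for which $g(0)=0$ and $\nabla g=\nabla^2F+J$. Taking expectations in inequality (11) gives $E(\sup_{\mathcal B_R}\|g\|^{2r})\to0$. $\square$

### A.3. Completion of the proof

Lemma 2 holds for each fixed $R$. We may therefore choose $R_n\to\infty$ so slowly that condition (C.1) holds on $G_n(R_n)$ for large $n$ and

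$$\delta_n=\sup_{u\in\mathcal B_{R_n}}\|\nabla F(u)-Z+Ju\|+2R_n\sup_{\mathcal B_{R_n}}\|H-J\|=o_p(1).\tag{13}$$

The second term is included for use in Appendix B. Apply lemma 1 with $f=F$, $R=R_n$ and $\delta=\delta_n$.

Since $a=O(1)$, we have $\rho=O_p(1)$, so $\rho<R_n$ with probability tending to 1. A maximizer of $F-P$ over the compact set $\mathcal B_{R_n}$, say the lexicographically smallest, then has norm at most $\rho$. It is interior to the ball and thus gives a local maximizer of $Q$. This proves part (a).

For any local maximizer as in part (a), $\hat u=n^{1/2}(\hat\eta-\eta^0)$ lies in $\mathcal B_{R_n}$ with probability tending to 1. If $b\to\infty$, condition (8) also holds with probability tending to 1, which proves part (b). If in addition $a\to0$, then

$$\hat u_1=J_{11}^{-1}Z_1+o_p(1)\xrightarrow{D}N(0,J_{11}^{-1}),$$

which proves part (c). $\square$

## Appendix B: Proof of theorem 2

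Keep $R=R_n\ge1$ and $\delta=\delta_n$, and put $u^{(m)}=n^{1/2}(\hat\eta^{(m)}-\eta^0)$. We work on the event where $u^{(0)}\in\mathcal B_R$, $\rho<R$, $\delta<\kappa$ and condition (8) holds. This event does not depend on $m$, and its probability tends to 1.

Suppose that $x=u^{(m-1)}\in\mathcal B_R$. In local co-ordinates, criterion (5) is $f-P$ with

$$f(u)=(u-x)'\nabla F(x)-\tfrac12(u-x)'H(x)(u-x).$$

We have

$$\nabla f(u)-Z+Ju=\{\nabla F(x)-Z+Jx\}+\{J-H(x)\}(u-x),$$

so definition (13) gives inequality (7). It also gives $\|H(x)-J\|<\kappa$, so $f-P$ is strictly concave. By lemma 1, its maximizer over $\mathcal B_R$ is interior, and hence is the unique global maximizer $u^{(m)}$.

By induction and lemma 1, for all $m\ge1$,

$$\|u^{(m)}\|\le\rho,\qquad u_2^{(m)}=0,\qquad \|u_1^{(m)}-J_{11}^{-1}Z_1\|\le(a+\delta)/\kappa.$$

These relations pass to limit points. Since $a+\delta=o_p(1)$ and $Z_1\xrightarrow{D}N(0,J_{11})$, the theorem follows. $\square$

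## Appendix C: Proof of proposition 1

*Case (a).* With subscripts $k$ and $k'$ denoting derivatives of $\Gamma$,

$$\Gamma^{kk'}=\Gamma^{-1}(\Gamma_k\Gamma^{-1}\Gamma_{k'}+\Gamma_{k'}\Gamma^{-1}\Gamma_k-\Gamma_{kk'})\Gamma^{-1}.$$

The matrix in condition (C.3) thus has bounded spectral norm, and so has Frobenius norm $O(n^{1/2})$.

*Case (b).* Let $\gamma_n$ attain the supremum in condition (C.3), and let $\eta_n$ have components $\beta^0$ and $\gamma_n$. Put $A=n^{-1}\Gamma^{1/2}\Gamma^{kk'}\Gamma^{1/2}$, evaluated at $\gamma_n$, and let $\nu_i$ be its eigenvalues.

Under $\eta_n$, the $(\gamma_k,\gamma_{k'})$-entry of $n^{-1}(\nabla^2l+\mathcal I)$ is distributed as $-\frac12(z'Az-\operatorname{tr}A)$. Its characteristic function at 1 has modulus

$$\prod_i(1+\nu_i^2)^{-1/4}\le(1+\|A\|_F^2)^{-1/4}.$$

The modulus tends to 1 by assumption, so $\|A\|_F\to0$.

Next, for $x\ne0$ and each $j$, equation (3) gives

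$$\Big|\frac{\partial}{\partial\gamma_j}\log(x'\Gamma^{-1}x)\Big|\le\|\Gamma^{1/2}\Gamma^j\Gamma^{1/2}\|_F\le\{2\|\mathcal I(\eta)\|\}^{1/2}=O(n^{1/2}),$$

uniformly on $G_n(R)$. Integrating from $\gamma^0$ to $\gamma_n$ shows that $x'\Gamma_{\gamma_n}^{-1}x/x'\Gamma_0^{-1}x$ is bounded uniformly in $x$ and $n$. Hence $T=\Gamma_{\gamma_n}^{-1/2}\Gamma_0^{1/2}$ has bounded spectral norm. The matrix in condition (C.3) is $nT'AT$, which has Frobenius norm $o(n)$.

*Cases (c) and (d).* By expression (2), $\sigma^2\Gamma_\gamma^{-1}$ is a polynomial in $\theta$ of degree 1 for the CAR model and degree 2 for the SAR model. With $\phi=\theta-\theta^0$, we have exactly

$$\Gamma_\gamma^{-1}=\frac{(\sigma^2)^0}{\sigma^2}\Big\{\Gamma_0^{-1}+\sum_{k\le q}\phi_k\Gamma_{\gamma^0}^k+\frac12\sum_{k,k'\le q}\phi_k\phi_{k'}\Gamma_{\gamma^0}^{kk'}\Big\}.$$

Near $\gamma^0$, every second derivative of $\Gamma_\gamma^{-1}$ is thus a linear combination, with bounded coefficients, of the matrices $\Gamma_0^{-1}$, $\Gamma_{\gamma^0}^k$ and $\Gamma_{\gamma^0}^{kk'}$ with $k,k'\le q$.

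Multiply these on both sides by $\Gamma_0^{1/2}$. The first then has Frobenius norm $n^{1/2}$, and those of the second kind have norm $O(n^{1/2})$ by condition (C.2). Those of the third kind vanish for the CAR model. For the SAR model they have norm $o(n)$, by the argument for case (a) or case (b) at $\gamma^0$, where $T=I_n$. $\square$

## References

Bachoc, F. (2020) Asymptotic analysis of maximum likelihood estimation of covariance parameters for Gaussian processes: an introduction with proofs. *Preprint arXiv:2009.07002*.

Bassett, R. and Deride, J. (2020) One-step estimation with scaled proximal methods. *Preprint arXiv:2004.14521*.

Bühlmann, P. and van de Geer, S. (2011) *Statistics for High-dimensional Data*. Berlin: Springer.

Chu, T., Zhu, J. and Wang, H. (2011) Penalized maximum likelihood estimation and variable selection in geostatistics. *Ann. Statist.*, **39**, 2607–2625.

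Curtiss, J. H. (1942) A note on the theory of moment generating functions. *Ann. Math. Statist.*, **13**, 430–433.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Ass.*, **96**, 1348–1360.

Glaeser, G. (1963) Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, **13**, 203–210.

Hjort, N. L. and Pollard, D. (1993) Asymptotics for minimisers of convex processes. *Preprint*, available as arXiv:1107.3806.

Knight, K. and Fu, W. (2000) Asymptotics for lasso-type estimators. *Ann. Statist.*, **28**, 1356–1378.

Mardia, K. V. and Marshall, R. J. (1984) Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika*, **71**, 135–146.

Otto, P., Fassò, A. and Maranzano, P. (2024) A review of regularised estimation methods and cross-validation in spatiotemporal statistics. *Statist. Surv.*, **18**, 299–340.

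Sweeting, T. J. (1980) Uniform asymptotic normality of the maximum likelihood estimator. *Ann. Statist.*, **8**, 1375–1381.

Yoshida, N. (2011) Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.*, **63**, 431–479.

Zhu, J., Huang, H.-C. and Reyes, P. E. (2010) On selection of spatial linear models for lattice data. *J. R. Statist. Soc.* B, **72**, 389–402.

Zou, H. (2006) The adaptive lasso and its oracle properties. *J. Am. Statist. Ass.*, **101**, 1418–1429.

Zou, H. and Li, R. (2008) One-step sparse estimates in nonconcave penalized likelihood models (with discussion). *Ann. Statist.*, **36**, 1509–1566.
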